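# The Worst-case Stability Threshold of Tube-enhanced Multi-stage MPC for Linear Systems, and Its Settling Time under Non-extreme Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-enhanced multi-stage Model Predictive Control (MPC) is known to be robustly asymptotically stabilizing if its weights obey a particular rule. For linear systems with polyhedral constraints and standard invariance and terminal conditions, we determine the stability threshold of every objective that is a monotone norm $J$ of convex node costs. Let $\varepsilon\ge0$ be the margin of the invariant tube. We define a plant-independent index $r(J)$. All admissible plants are robustly exponentially stabilized if $(1-\varepsilon)r(J)<1$, whereas convergence fails for some plant and stage cost if $(1-\varepsilon)r(J)>1$. For weighted sums, this gives an explicit necessary and sufficient condition. For squared costs with the known weights and at least two branches, it gives a rate that is independent of the plant and of the prediction horizon. Under these stability conditions, the target set is reached after $O((D/\delta)^{(n_x+1)/2})$ steps in which the disturbance lies at least $\delta$ inside its design set. Here $D$ is the radius of the state constraints and $n_x$ is the state dimension. This bound is uniform over the plants and stage costs, and its exponent is optimal.

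## 1 Introduction

A robust predictive controller must keep an uncertain plant within its constraints and drive it to a target set. In scenario-tree schemes, the first task is handled by the constraints of the optimization problem. The second depends on the objective, and it is natural to ask how much freedom the designer has in choosing it.

Scenario trees represent future feedback explicitly. They have been combined with worst-case objectives [2, 3] and with weighted sums over the scenarios [4]. Tube-based schemes [5–7] restrict the feedback and give smaller problems. Subramanian, Lucia, Paulen and Engell [1] use a tree up to a robust horizon, predicted tubes beyond it, and an invariant tube for small disturbances. Their main theorem establishes robust asymptotic stability under a sufficient rule for the weights. This rule makes the tube weights grow exponentially along the horizon and excludes scenario probabilities. A related scheme for parameter-varying systems with worst-case costs is analyzed in [8].

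With probabilities as weights, the guarantees known to us are of a different kind: input-to-state practical stability [9, 10], mean-square stability enforced by a Lyapunov constraint [11], and convergence with probability one [12]. Finite-time convergence is usually obtained by varying the horizon [2] or by switching the controller [1, 3]. Tight worst-case analyses over classes of plants exist for nominal MPC without terminal constraints [13] and for finite-horizon LQR [14]. We are not aware of one for the objective of a robust scenario-tree scheme.

This paper provides such an analysis for the scheme of [1], under Assumptions 1–3 of Section 5. The main results are as follows:

1. Every monotone norm $J$ of the node costs has an index $r(J)$. If the invariant tube has margin $\varepsilon$, then $(1-\varepsilon)r(J)<1$ implies robust exponential stability. If $(1-\varepsilon)r(J)>1$, convergence fails for some plant and stage cost (Theorems 1 and 2). The setting of [1] is $\varepsilon=0$.
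2. For weighted sums, an explicit necessary and sufficient condition replaces the rule of [1]. For squared costs with the weights of [1] and at least two branches, the rate is bounded in terms of the robust horizon and the number of branches alone. If $\varepsilon>0$, any positive weights can be used with a sufficiently high power of the costs (Corollary 1).
3. Under the conditions for stability, only boundedly many non-extreme disturbances can occur before the target set is reached. No switching is needed. For the weights of [1], the bound is independent of the dynamics, the stage cost and both horizons, and its exponent is optimal (Theorems 3 and 4).

The index is a switched version of the numerical radius in a normed space [15]. The numerical range of a shift was used in [16] to study the stability of linear predictors, and shift registers also occur as worst-case plants in [14]. Other borrowed tools are credited where they are used.

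## 2 Preliminaries

We consider the system

$$x^+=Ax+Bu+w,\qquad (A,B)\in\operatorname{conv}\{(A_i,B_i):i\in\Gamma_p\},\qquad w\in\mathsf W\subseteq\overline{\mathsf W}\oplus\underline{\mathsf W},\tag{1}$$

with the constraints $x\in\mathbb X\subset\mathbb R^{n_x}$ and $u\in\mathbb U$. The matrices and the disturbance may change arbitrarily at each step. The constraint and disturbance sets are polytopes that contain the origin. The large disturbances $\overline{\mathsf W}$ have the vertices $w_l$, and $\underline{\mathsf W}$ contains the small disturbances.

We write $|\cdot|$ for the Euclidean norm, $\mathcal B$ for its unit ball, $|x|_\Omega$ for the distance from $x$ to $\Omega$, and $(\cdot)_+$ for the positive part. Vector inequalities are entrywise.

**Definition 1.** A set $\Omega$ is *robustly exponentially stable* if there are $C$ and $\lambda<1$ such that $|x_t|_\Omega\le C\lambda^t|x_0|_\Omega$ for all feasible initial states, all realizations of the uncertainty and all choices of minimizers by the controller.

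We use Hoffman's bound [17]: for each matrix $M$ there is a constant $H$ such that, whenever $\{y:My\le b\}$ is non-empty, every $y'$ lies within distance $H|(My'-b)_+|$ of this set.

### 2.1 The scenario tree

Let $\Gamma$ be the set of pairs $d=(i,l)$, called letters. Put $n_d=|\Gamma|$ and $f_d(z,v)=A_iz+B_iv+w_l$. Fix a prediction horizon $N_p\ge2$ and a robust horizon $0\le N_r\le N_p$.

For a word $s$ over $\Gamma$, let $[s]$ consist of its first $N_r$ letters, or of all letters if $s$ is shorter. The nodes of stage $k$ are the words in $I_k=\Gamma^{\min(k,N_r)}$. Costs are attached to

$$I=\{(k,s):0\le k<N_p,\ s\in I_k\},\qquad n=|I|.$$

The empty word at the root is omitted from the notation. When the letter $d$ occurs, the tree is shifted by the non-negative linear map $\Sigma_d$ on $\mathbb R^I$ given by

$$(\Sigma_da)_k^s=a_{k+1}^{[ds]}\quad(k\le N_p-2),\qquad(\Sigma_da)_{N_p-1}^s=0.\tag{2}$$

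## 3 Tube-enhanced multi-stage MPC with a general objective

### 3.1 Invariant and predicted tubes

The constraints have the same structure as in [1]. Small disturbances are handled by a gain $K_{\rm inv}$ and a polytope $\mathsf S\ni0$. The tightened sets are $\mathbb Z=\mathbb X\ominus\mathsf S$ and $\mathbb V=\mathbb U\ominus K_{\rm inv}\mathsf S$.

Beyond the robust horizon, the input is $v+Kz$, where $K$ is also the terminal gain. The predicted states lie in cross-sections $\mathsf Z(\tau)$, and $\{(z,\tau):z\in\mathsf Z(\tau)\}$ is a polyhedron. The allowed transitions $(\tau,v,\tau^+)$ form a polyhedron $\mathcal R$, and the terminal parameters form a polyhedron $\mathcal T_f$. The terminal set and the target set are

$$\mathbb Z_f=\bigcup_{\tau\in\mathcal T_f}\mathsf Z(\tau),\qquad\Omega=\mathbb Z_f\oplus\mathsf S.$$

### 3.2 Problem formulation

At the state $x$, the controller solves

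$$V(x)=\min J(a)\tag{3a}$$

subject to, for all $s\in I_k$ and $d\in\Gamma$,

$$
\begin{aligned}
&z_{k+1}^{sd}=f_d(z_k^s,v_k^s),\quad z_k^s\in\mathbb Z,\quad v_k^s\in\mathbb V,&&k<N_r,&&\text{(3b)}\\
&z_k^s\in\mathsf Z(\tau_k^s),&&k=N_r,&&\text{(3c)}\\
&(\tau_k^s,v_k^s,\tau_{k+1}^s)\in\mathcal R,&&N_r\le k<N_p,&&\text{(3d)}\\
&\tau_k^s\in\mathcal T_f,&&k=N_p,&&\text{(3e)}\\
&x-z_0\in\mathsf S.&&&&\text{(3f)}
\end{aligned}
$$

A solution of (3b)–(3e) is called a *plan*. Its *profile* $a\in\mathbb R^I$ lists the node costs. These are the stage costs $a_k^s=\ell(z_k^s,v_k^s)$ for $k<N_r$ and the tube costs $a_k^s=h(\tau_k^s,v_k^s)$ for $k\ge N_r$.

The feasible domain is denoted by $\mathtt X$. The applied input is

$$u=\bar v+K_{\rm inv}(x-z_0),\tag{4}$$

where $\bar v=v_0$ if $N_r\ge1$ and $\bar v=v_0+Kz_0$ if $N_r=0$.

### 3.3 The objective function and its index

The objective $J$ is any *monotone norm* on $\mathbb R^I$, that is, a norm that is non-decreasing in the absolute value of each entry. This covers min-max objectives and

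$$J_q(a)=\Big(\sum_{(k,s)\in I}\omega_k^s\,|a_k^s|^q\Big)^{1/q},\qquad\omega_k^s>0,\quad q\ge1.\tag{5}$$

In [1], the objective is the weighted sum $J_1$. The rule imposed there (their Assumption 1) implies, for nodes in $I$,

$$\omega_k^s\le\omega_{k+1}^{ds}\quad(k<N_r),\qquad\omega_k^s=n_d^{\,k-N_r}\omega_{\rm tube}\quad(k\ge N_r).\tag{6}$$

Quadratic costs correspond to $J_2$, with $\ell$ equal to the square root of the quadratic stage cost.

Recall that $p$ is a subgradient of $J$ at $a$ if and only if $p^\top a=J(a)$ and $p^\top b\le J(b)$ for all $b$. We call $(p,a)$ an *aligned pair* if $p,a\ge0$, $J(a)=1$ and $p$ is a subgradient at $a$.

**Definition 2.** The *index* of $J$ is

$$r(J)=\sup\Big(\prod_{t=0}^{m-1}p(t+1)^\top\Sigma_{d_t}a(t)\Big)^{1/m}.\tag{7}$$

The supremum is taken over all $m\ge1$, all letters $d_t$ and all aligned pairs $(p(t),a(t))$ with $(p(m),a(m))=(p(0),a(0))$. Such a sequence is called a *cycle*.

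The index depends only on $J$ and on the tree. It is at most the induced norm

$$\rho(J)=\max_{d\in\Gamma}\ \max_{J(a)\le1}J(\Sigma_da).$$

## 4 Implementation details

This section describes tubes and costs that satisfy the assumptions of Section 5. A typical stage cost [1, 3] is

$$\ell(z,v)=\min_{y\in\mathbb Z_f}\|Q(z-y)\|+\|R(v-Kz)\|\tag{8}$$

with non-singular $Q$ and $R$.

### 4.1 General complexity tube

Let $\mathsf Z(\tau)=\{z:Tz\le\tau\}$, $\mathbb Z=\{z:Fz\le\mathbf1\}$ and $\mathbb V=\{v:Gv\le\mathbf1\}$. As in [1, 7], fix non-negative matrices with $P_iT=T(A_i+B_iK)$, $P_xT=F$ and $P_uT=GK$. Define $\mathcal R$ by

$$P_i\tau+TB_iv+Tw_l\le\tau^+\ \ \forall(i,l),\qquad P_x\tau\le\mathbf1,\qquad Gv+P_u\tau\le\mathbf1.\tag{9}$$

Let $\mathcal T_f$ consist of the $\tau$ with $\mathsf Z(\tau)\ne\emptyset$ and $(\tau,0,\tau)\in\mathcal R$. We require that it contains some $\tau\ge0$.

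Our proofs need a convex tube cost that dominates the stage cost on the whole cross-section. For this type of tube, we therefore replace the expression in [1] by

$$h(\tau,v)=H\min_{\tau_f\in\mathcal T_f}\|(\tau-\tau_f)_+\|_\infty+\|Rv\|.$$

If $z\in\mathsf Z(\tau)$, then $(Tz-\tau_f)_+\le(\tau-\tau_f)_+$. By Hoffman's bound, $h(\tau,v)\ge\ell(z,v+Kz)$ holds for the cost (8) and a sufficiently large constant $H$.

### 4.2 Homothetic and low complexity tubes

The parameter is $(\hat z,\alpha)$ with $\alpha\ge0$, and $T\hat z+\alpha\mathbf1$ takes the place of $\tau$ in (9) and in the definition of $\mathcal T_f$. The vertices of a cross-section are linear in the parameter. Hence the maximum of $\ell(z,v+Kz)$ over these vertices is a suitable convex tube cost. The linear-programming upper bound on this maximum used in [1] is also suitable. Low complexity tubes are the case in which $T$ has $2n_x$ rows.

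### 4.3 Margin of the invariant tube

Suppose that $(A_i+B_iK_{\rm inv})\mathsf S_0\oplus\underline{\mathsf W}\subseteq\mathsf S_0$ for all $i$, and that $\varepsilon\mathbb X\subseteq\eta\underline{\mathsf W}$. Then $\mathsf S=(1+\eta)\mathsf S_0$ satisfies Assumption 1 below with margin $\varepsilon$. If $\underline{\mathsf W}$ contains the origin in its interior, an arbitrarily small enlargement thus gives a positive margin. The terminal set must then be chosen for the correspondingly tightened constraints.

## 5 Recursive feasibility and stability properties

The following assumptions hold throughout this section.

**Assumption 1.** For some margin $\varepsilon\in[0,1)$ and all $i\in\Gamma_p$,
$$(A_i+B_iK_{\rm inv})\mathsf S\oplus\underline{\mathsf W}\oplus\varepsilon\mathbb Z\subseteq\mathsf S.$$

For $\varepsilon=0$, this is the usual invariance condition.

**Assumption 2.**

1. If $(\tau,v,\tau^+)\in\mathcal R$ and $z\in\mathsf Z(\tau)$, then $z\in\mathbb Z$, $v+Kz\in\mathbb V$ and $f_d(z,v+Kz)\in\mathsf Z(\tau^+)$ for all $d$.
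2. For each $\tau\in\mathcal T_f$ there is a $\tau^+\in\mathcal T_f$ with $(\tau,0,\tau^+)\in\mathcal R$. Moreover, $0\in\mathbb Z_f$.

**Assumption 3.** The functions $\ell$ and $h$ are non-negative, convex and Lipschitz continuous on the arguments allowed by $\mathbb Z\times\mathbb V$ and $\mathcal R$. On these sets, they satisfy:

1. $\ell(z,v)\ge c|z|_{\mathbb Z_f}$ for a constant $c>0$;
2. $h(\tau,v)\ge\ell(z,v+Kz)$ for $z\in\mathsf Z(\tau)$, and $h(\tau,0)=0$ for $\tau\in\mathcal T_f$.

The minimum in (3) is attained for all $x\in\mathtt X$.

Attainment is automatic if the tube parameters are bounded or if $\ell$ and $h$ are piecewise linear.

For given $n_d,N_r,N_p,J$ and $\varepsilon$, an *instance* is any choice of plant, constraints, tubes and costs that satisfies these assumptions. We repeatedly use the following consequence of convexity: a convex combination of plans is a plan, and its profile is at most the same combination of the profiles.

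**Lemma 1.** Every $z\in\mathbb Z_f$ is the root of a plan with zero profile. The function $V$ is convex, $\Omega\subseteq\mathtt X\subseteq\mathbb X$, and there are $c_2\ge c_1>0$ with

$$c_1|x|_\Omega\le V(x)\le c_2|x|_\Omega\qquad\forall x\in\mathtt X.\tag{10}$$

**Proof.** By Assumptions 2 and 3, $\mathbb Z_f$ is a polytope in $\mathbb Z$ that is admissible and invariant under the input $Kz$, and $\ell(z,Kz)=0$ on it. Apply this input in the tree, and continue with parameters in $\mathcal T_f$ and $v=0$. This plan has zero profile, so $\Omega\subseteq\mathtt X$.

The root of any plan lies in $\mathbb Z$, so $\mathtt X\subseteq\mathbb X$. Convexity of $V$ follows by combining plans.

Let $e_{\rm root}$ be the unit vector of the root and put $c_1=cJ(e_{\rm root})$. Every feasible plan satisfies
$$J(a)\ge J(e_{\rm root})a_0\ge c_1|z_0|_{\mathbb Z_f}\ge c_1|x|_\Omega.$$

For the upper bound, take a zero-profile plan that is feasible for the point of $\Omega$ nearest to $x$. The constraints in (3) are linear, and the state enters only their right-hand side. By Hoffman's bound, a plan feasible for $x$ lies within a constant times $|x|_\Omega$ of this plan. Lipschitz continuity of the costs completes the proof. ∎

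The next lemma refines the shifting argument of [1].

**Lemma 2.** Let a plan with profile $a$ be feasible for $x$, and let $u$ be given by (4). Then $u\in\mathbb U$. For every admissible $(A,B)$ and every $w\in\overline{\mathsf W}\oplus\underline{\mathsf W}$, there are convex weights $\lambda_d$ and a plan feasible for $x^+$ whose profile is at most $(1-\varepsilon)\sum_d\lambda_d\Sigma_da$.

**Proof.** Since $\bar v\in\mathbb V$ and $x-z_0\in\mathsf S$, we have $u\in\mathbb U$.

Extend the plan by a stage of zero cost, with $v_{N_p}^s=0$ and $\tau_{N_p+1}^s\in\mathcal T_f$. For a letter $d$, construct a new plan by giving the node $(k,s)$ the data of the old node $(k+1,[ds])$. Two cases need separate definitions:

- If $N_r\ge1$, the node $(N_r-1,s)$ receives the state $z_{N_r}^{ds}$ and the input $v_{N_r}^{ds}+Kz_{N_r}^{ds}$. This pair is admissible and costs at most $h(\tau_{N_r}^{ds},v_{N_r}^{ds})$. Its children are defined by (3b). They lie in $\mathsf Z(\tau_{N_r+1}^{ds})$, which is the cross-section assigned to each of them.
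- If $N_r=0$, the new root is $f_d(z_0,\bar v)\in\mathsf Z(\tau_1)$.

The new plan has the root $f_d(z_0,\bar v)$, and its profile is at most $\Sigma_da$.

Write $w=\overline w+\underline w$. Multiplying the convex weights of $(A,B)$ and of $\overline w$ gives $\lambda_d$ with
$$z^+:=Az_0+B\bar v+\overline w=\sum_d\lambda_df_d(z_0,\bar v)\in\mathbb Z.$$
Combine the new plans with weights $(1-\varepsilon)\lambda_d$ and a zero-profile plan rooted at $0$ with weight $\varepsilon$. The result has the stated profile bound and the root $(1-\varepsilon)z^+$. It satisfies (3f), because Assumption 1 gives
$$x^+-(1-\varepsilon)z^+=(A+BK_{\rm inv})(x-z_0)+\underline w+\varepsilon z^+\in\mathsf S.\qquad∎$$

We also need strictly positive aligned pairs. The first one below is Lozanovskii's factorization [18].

**Lemma 3.**

1. There is a strictly positive aligned pair $(\bar p,\bar a)$ such that $p\le n\bar p$ and $a\le n\bar a$ for all aligned pairs $(p,a)$.
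2. The supremum (7) is unchanged if only strictly positive pairs are allowed.

**Proof.** In this proof, entries are indexed by $i\in I$.

1. Let $\bar a$ minimize $J(b)-\frac1n\sum_i\log b_i$ over $b>0$. Then $\bar p_i=1/(n\bar a_i)$ defines a subgradient at $\bar a$, and $J(\bar a)=\bar p^\top\bar a=1$. For any aligned pair, $\bar p_ia_i\le\bar p^\top a\le1$ and $p_i\bar a_i\le p^\top\bar a\le1$. These are the claimed inequalities.

2. Let $(p,a)$ be aligned and $0<\gamma<1$. Minimize
$$J(b)-(1-\gamma)p^\top b+\tfrac12\sum_i(a_i-b_i)_+^2-\gamma^2\sum_i\log b_i$$
over $b>0$. A minimizer exists because this function is at least $\gamma J(b)-\gamma^2\sum_i\log b_i$. At the minimizer,
$$p_i'=(1-\gamma)p_i+(a_i-b_i)_++\gamma^2/b_i$$
defines a subgradient of $J$.

From $p'^\top a\le1$ we get $\sum_i(a_i-b_i)_+a_i\le\gamma$, and hence $b_i\ge a_i-\sqrt\gamma$. Moreover,
$$J(b)=p'^\top b\le(1-\gamma)J(b)+\gamma+n\gamma^2,$$
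so $J(b)\le1+n\gamma$. With $a'=b/J(b)$, the pair $(p',a')$ is aligned and strictly positive, and
$$p'\ge(1-\gamma)p,\qquad a'\ge(a-\sqrt\gamma\,\mathbf1)_+/(1+n\gamma).$$
Apply this to each pair of a cycle and let $\gamma\to0$. The claim follows because $\Sigma_d\ge0$. ∎

**Lemma 4.** Every closed-loop trajectory with $x_0\in\mathtt X$ and disturbances in $\overline{\mathsf W}\oplus\underline{\mathsf W}$ satisfies

$$V(x_m)\le(1-\varepsilon)^m\min\{\rho(J)^m,\ n^2r(J)^m\}\,V(x_0).\tag{11}$$

In particular, $\Omega$ is invariant.

**Proof.** The bound with $\rho(J)$ follows from Lemma 2, and invariance then follows from (10). For the other bound, we may assume $m\ge1$ and $V(x_m)>0$. Then $V(x_t)>0$ for all $t\le m$.

Let $b(t)$ be the profile of the optimal plan used at time $t$, and put $a(t)=b(t)/V(x_t)$. Let $b'=(1-\varepsilon)\sum_d\lambda_d\Sigma_db(t)$ be the bound from Lemma 2. Every convex combination of that candidate with the optimal plan at $x_{t+1}$ is feasible. Therefore
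$$J(b(t+1))\le J\big(b(t+1)+\vartheta\,(b'-b(t+1))\big),\qquad0\le\vartheta\le1.$$

The directional derivative at $\vartheta=0$ is thus non-negative. Hence some subgradient $p(t+1)$ at $b(t+1)$ satisfies
$$V(x_{t+1})=p(t+1)^\top b(t+1)\le p(t+1)^\top b'.$$
As $J$ is monotone and $b(t+1),b'\ge0$, replacing the entries of $p(t+1)$ by their absolute values preserves both properties. Then $(p(t+1),a(t+1))$ is aligned.

Choose $d_t$ to maximize $p(t+1)^\top\Sigma_da(t)$ and multiply over $t$:

$$V(x_m)\le(1-\varepsilon)^m\,V(x_0)\prod_{t=0}^{m-1}p(t+1)^\top\Sigma_{d_t}a(t).\tag{12}$$

By Lemma 3, $a(0)\le n\bar a$ and $p(m)\le n\bar p$. The product is therefore at most $n^2$ times that of a cycle through $(\bar p,\bar a)$. ∎

We now evaluate the index of the objectives (5). Put

$$\rho_\omega=\max_{d\in\Gamma,\ k\le N_p-2,\ s'\in I_{k+1}}\ \frac1{\omega_{k+1}^{s'}}\sum_{s\in I_k:\,[ds]=s'}\omega_k^s.\tag{13}$$

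For $n_d\ge2$, put $\mu=n_d^{-1/2}$ and let $\theta$ be the smallest positive solution of

$$\cos\frac{(N_r+2)\theta}2=\mu\cos\frac{N_r\theta}2.\tag{14}$$

The difference of the two sides changes sign between $0$ and $\pi/(N_r+2)$, so $\theta<\pi/(N_r+2)$. The same equation appears in the eigenvalue analysis of [19].

**Lemma 5.**

1. For all positive weights, $\rho(J_q)=\rho_\omega^{1/q}$ and $r(J_1)=\rho_\omega$. The weights (6) satisfy $\rho_\omega\le1$.
2. Let $J=J_2$, $n_d\ge2$, and let (6) hold. For any letters and any aligned pairs $(p(t),a(t))$, $0\le t\le m$, the product in (12) is at most $\mathrm e\cos^m\theta$. Moreover, $r(J_2)\le\cos\theta$, and for $N_p>N_r$,
$$r(J_2)\ge\Big(1-\frac1{N_p-N_r}\Big)\cos\theta.$$

**Proof.** 1. The sum in (13) is the coefficient of $|a_{k+1}^{s'}|^q$ in $J_q(\Sigma_da)^q$. This gives $\rho(J_q)$. For $q=1$, the vector $p=\omega$ is aligned with every $a\ge0$ of norm one, so a cycle of length one attains $\rho_\omega$. The sum in (13) has at most one term for $k<N_r$ and at most $n_d$ terms otherwise. Hence (6) gives $\rho_\omega\le1$.

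2. For $J_2$, alignment means $p_k^s=\omega_k^sa_k^s$. For $s\in\Gamma^{N_r}$, let $s|k$ be its prefix in $I_k$, and define
$$\hat a_k^s=\mu^{(N_r-k)_+}\big(\omega_k^{s|k}\big)^{1/2}a_k^{s|k},\qquad\alpha_t^s=\Big(\sum_k\hat a_k^s(t)^2\Big)^{1/2}.$$
A node of stage $k$ is the prefix of $n_d^{(N_r-k)_+}$ words, so $\sum_s(\alpha_t^s)^2=1$. Using (6) and then the Cauchy–Schwarz inequality in $k$, we obtain

$$p(t+1)^\top\Sigma_{d_t}a(t)\le\mu\sum_s\sum_{k\le N_p-2}\hat a_k^s(t+1)\,\hat a_{k+1}^{[d_ts]}(t)\le\mu\sum_s\alpha_{t+1}^s\,\alpha_t^{[d_ts]}.\tag{15}$$

We bound the sum over $t$ by a Schur test. Extend the letters $d_t$ arbitrarily to all integers $t$. Let $\psi(j)=\mu^{-j}\sin((j+1)\theta)$, which is positive for $0\le j\le N_r$ and zero for $j=-1$. Put $\phi_t^s=\psi(j)$, where $j$ is the length of the longest common prefix of $s$ and $d_td_{t+1}\cdots$. We claim that

$$\mu\,\phi_{t-1}^{[d_{t-1}s]}+\mu\sum_{s':\,[d_ts']=s}\phi_{t+1}^{s'}=2\cos\theta\;\phi_t^s.\tag{16}$$

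If $j<N_r$, the left side is $\mu\psi(j+1)+\mu^{-1}\psi(j-1)$, and (16) is the addition formula for sines.

If $j=N_r$, the left side is $2\mu\psi(N_r)+\mu(n_d-1)\psi(N_r-1)$. Then (16) is equivalent to
$$\sin((N_r+2)\theta)-2\mu\sin((N_r+1)\theta)+\mu^2\sin(N_r\theta)=0.$$
This expression is the imaginary part of the square of $\mathrm e^{\mathrm i(N_r+2)\theta/2}-\mu\mathrm e^{\mathrm iN_r\theta/2}$. That number is purely imaginary by (14), which proves the claim.

Apply $2\alpha\alpha'\le\alpha^2\phi'/\phi+\alpha'^2\phi/\phi'$ to each term on the right of (15), where $\phi,\phi'$ carry the same indices as $\alpha,\alpha'$. After summing over $0\le t<m$, each $(\alpha_t^s)^2$ has a coefficient of at most $\cos\theta$, by (16). The $m$ factors in (12) therefore sum to at most $(m+1)\cos\theta$. By the inequality of arithmetic and geometric means, their product is at most $(1+1/m)^m\cos^m\theta\le\mathrm e\cos^m\theta$. Repeating a cycle arbitrarily often gives $r(J_2)\le\cos\theta$.

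For the lower bound, take a constant letter $d$. Multiplying (16) by $\phi^s$ and summing gives $\mu\sum_s\phi^s\phi^{[ds]}=\cos\theta\sum_s(\phi^s)^2$. Choose $(\omega_k^s)^{1/2}a_k^s$ proportional to $\phi^s$ for $N_r\le k<N_p$, and $a_k^s=0$ otherwise. This cycle of length one has the stated value. ∎

The main results are expressed in terms of

$$\chi=(1-\varepsilon)\,r(J).$$

**Theorem 1.** Suppose that Assumptions 1–3 hold and $x_0\in\mathtt X$. Then the scheme is recursively feasible, the constraints are satisfied, and $V(x_t)\le n^2\chi^tV(x_0)$. If $\chi<1$, the set $\Omega=\mathbb Z_f\oplus\mathsf S$ is robustly exponentially stable, with
$$|x_t|_\Omega\le n^2\frac{c_2}{c_1}\chi^t|x_0|_\Omega.$$
If $J$ is a weighted sum, $\Omega$ is robustly exponentially stable also for $\chi=1$, at a rate that depends on the instance.

**Proof.** All claims but the last follow from Lemmas 1, 2 and 4. The vector $\Sigma_da$ does not depend on the root entry, so $J_1(\Sigma_da)\le\rho_\omega(J_1(a)-\omega_0a_0)$. The proof of Lemma 1 shows $\omega_0a_0\ge c_1|x|_\Omega$. For $\chi=1$, Lemmas 2 and 5 thus give
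$$V(x^+)\le V(x)-c_1|x|_\Omega\le(1-c_1/c_2)V(x).$$
The claim follows from (10). ∎

For $\varepsilon=0$, $J=J_1$ and the weights (6), this recovers Theorem 1 of [1] for the tubes of Section 4, with exponential stability. The next theorem shows that the threshold cannot be raised.

**Theorem 2.** Let $n_d,N_r,N_p$, a monotone norm $J$ and $\varepsilon\in[0,1)$ be given.

1. If $\chi>1$, there is an instance with a closed-loop trajectory that satisfies $|x_t|_\Omega=1-\varepsilon$ for all $t$.
2. If $\varepsilon=0$, then for every $\kappa\in(0,1]$ with $\kappa<r(J)$, there is an instance with a closed-loop trajectory that satisfies $|x_t|_\Omega=\kappa^t$.

In these instances, $\ell$ is a norm, $\mathsf W$ contains the origin in its interior, $K$ is robustly stabilizing, and the optimal inputs along the trajectory are unique.

**Proof.** In case 1, put $\kappa=1/(1-\varepsilon)$, so that $\kappa<r(J)$ in both cases. By Lemma 3, there is a cycle of strictly positive pairs $(p(j),a(j))$ and letters $d_j$, indexed modulo $m$, whose factors $\gamma_j=p(j+1)^\top\Sigma_{d_j}a(j)$ have geometric mean $\bar\kappa>\kappa$. The sequence $\nu_0=1$, $\nu_{j+1}=\nu_j\gamma_j/\bar\kappa$ is periodic. With $b(j)=\nu_ja(j)$,

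$$p(j+1)^\top b(j+1)=J(b(j+1))=\nu_{j+1},\qquad p(j+1)^\top\Sigma_{d_j}b(j)=\bar\kappa\,\nu_{j+1}.\tag{17}$$

*The instance.* The state space has a unit vector $e_{j,k}^s$ for each $j$ and each $(k,s)\in I$ with $k\ge1$. We call $k$ its level. Put $e_j=e_{j,1}^{[d_j]}$, and $Ev=\sum_jv_je_j$ for inputs $v\in\mathbb R^m$. Let $A_d$ map $e_{j,k}^s$ to $e_{j,k+1}^{[sd]}$ for $k\le N_p-2$, and to zero for $k=N_p-1$. Distinct unit vectors below the last level have distinct images. Define

$$f_d(z,v)=A_d(z-Ev)+\kappa\sum_jv_j\,e_{j+1,1}^{[d]},$$

$$\ell(z,v)=\sum_{j,\,k\ge1,\,s}b_k^s(j)\,\big|(z-Ev)_{j,k}^s\big|+\kappa\sum_jb_0(j+1)\,|v_j|.$$

Take $\overline{\mathsf W}=\{0\}$ and $K=K_{\rm inv}=0$. This gain is stabilizing, since every product of $N_p-1$ matrices $A_d$ vanishes. Let $\mathsf W=\underline{\mathsf W}=\mathbb Z$ and $\mathbb U$ be unit balls of the maximum norm. Put
$$\mathsf S=\{x:|x_{j,k}^s|\le k(1+\varepsilon)\ \ \forall j,k,s\},\qquad\mathbb X=\mathbb Z\oplus\mathsf S.$$
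Use homothetic cubes as cross-sections, and let $\mathcal R$ contain all transitions allowed by Assumption 2. Let $\mathcal T_f=\{0\}$, and let $h$ be the maximum of $\ell$ over the vertices. Then Assumptions 1–3 hold and $\Omega=\mathsf S$.

*Only the root input of a plan can be non-zero.* Follow a plan along any word of length $N_p$. The final state must be zero. Suppose that the last non-zero input along this word occurs at a stage $k\ge1$. It creates a non-zero component of level one. In the final state, this component has reached level $N_p-k\le N_p-1$, which is a contradiction.

*The optimal plan.* Suppose that

$$e_j^\top x=1+\varepsilon+\zeta,\qquad x-\zeta e_j\in\mathsf S,\qquad0<\zeta\le\min\{1,1/\kappa\}.\tag{18}$$

Then $|x|_\Omega=\zeta$. Consider a feasible plan with root state $z$ and root input $v$. Put $y=z-Ev$, $\alpha=|v_j|$ and $\beta=|e_j^\top y|$. By (3f), $\alpha+\beta\ge e_j^\top z\ge\zeta$.

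Every state reached at a node $(k,s)\in I$ with $k\ge1$ has the coordinate $\kappa v_j$ along $e_{j+1,k}^s$. If $k\le N_p-2$, it also has the coordinate $e_j^\top y$ along $e_{j,k+1}^{[d_js]}$. Together with the definition of $\ell$ at the root, this shows that the profile satisfies
$$a\ge\alpha\kappa\,b(j+1)+\beta\,\Sigma_{d_j}b(j).$$
The inequality is strict at the root unless all other coordinates of $y$ and $v$ vanish. By (17),
$$J(a)\ge p(j+1)^\top a\ge\nu_{j+1}(\kappa\alpha+\bar\kappa\beta)\ge\nu_{j+1}\kappa\zeta.$$

Since $p(j+1)>0$ and $\bar\kappa>\kappa$, equality requires $z=\zeta e_j$, $v_j=\zeta$ and that all other inputs vanish. With single points as cross-sections, this choice is feasible and has the profile $\zeta\kappa\,b(j+1)$. It is therefore optimal, and the applied input is unique.

*The closed loop.* Let the letter $d_{j+1}$ and the disturbance $w=e_{j+1}$ occur. Then
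$$x^+=A_{d_{j+1}}(x-\zeta e_j)+(1+\kappa\zeta)e_{j+1}.$$
This state satisfies the first two conditions of (18) with $j+1$ and $\zeta^+=\kappa\zeta-\varepsilon$. Start from $x_0=(1+\varepsilon+\zeta_0)e_0$. In case 1, $\zeta_0=1-\varepsilon$ gives $\zeta_t=1-\varepsilon$. In case 2, $\zeta_0=1$ gives $\zeta_t=\kappa^t$. The third condition of (18) holds throughout. ∎

**Corollary 1.** Under Assumptions 1–3, the following statements hold.

1. A weighted sum makes $\Omega$ robustly exponentially stable in every instance with margin $\varepsilon$ if and only if $(1-\varepsilon)\rho_\omega\le1$. Otherwise, even convergence fails in some instance.
2. For $J_2$ with the weights (6) and $n_d\ge2$,
$$V(x_t)\le\mathrm e\,\big((1-\varepsilon)\cos\theta\big)^tV(x_0).$$
For $\varepsilon=0$, no rate smaller than $\cos\theta$ is valid for all instances and all $N_p$.
3. If $\varepsilon>0$, then $J_q$ is robustly exponentially stabilizing for arbitrary positive weights, provided that $(1-\varepsilon)^q\rho_\omega<1$.

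**Proof.** Combine Theorems 1 and 2 with Lemma 5, using (12) for the bound in statement 2. ∎

**Remark 1.** Let $N_r\ge1$. Summing the inequalities that define $\rho_\omega\le1$ shows that the total weight of each stage must be at least $n_d$ times that of the preceding stage. For weighted sums without a margin, the exponential growth in [1] is thus necessary for a guarantee over all instances. If $\omega_k^s$ is the probability of $s$ under independent letters with probabilities $\pi_d>0$, then $\rho_\omega=1/\min_d\pi_d$. The exponent $q$ in statement 3 is then independent of both horizons.

We turn to convergence in finite time. A step $t$ is called *$\delta$-interior* if its disturbance satisfies $w_t+\delta\mathcal B\subseteq\overline{\mathsf W}\oplus\underline{\mathsf W}$. This places no restriction on $(A,B)$.

**Theorem 3.** Suppose that Assumptions 1–3 hold, that $\mathbb X$ lies in a ball of radius $D$, and that $0<\delta\le D$. Let $L=1$ if $(1-\varepsilon)\rho(J)\le1$. Otherwise, assume $\chi<1$ and let $L\ge1$ be an integer with $n^2\chi^L\le1$. Then every closed-loop trajectory from $\mathtt X$ is in $\Omega$, and remains there, once

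$$L\,\Big\lceil n_x2^{n_x+1}(D/\delta)^{(n_x+1)/2}\Big\rceil\tag{19}$$

$\delta$-interior steps have occurred. These steps need not be consecutive. In particular, $L=1$ for all weighted sums with $\chi\le1$ and for all $J_q$ with the weights (6).

**Proof.** By Lemma 4, $V$ does not increase over any interval of at least $L$ steps. Suppose that the state is outside $\Omega$ after $LM$ interior steps. By invariance, all earlier states are also outside $\Omega$.

Put $t_0=0$, and let $t_j$ be the time just after interior step number $jL$, for $1\le j\le M$. The convex sets
$$C_j=\{x\in\mathtt X:V(x)\le V(x_{t_j})\}$$
are nested and contain $\Omega$. Changing only the disturbance $w_{t_j-1}$ produces any point of $x_{t_j}+\delta\mathcal B$. Hence Lemma 4 gives
$$x_{t_j}+\delta\mathcal B\subseteq C_{j-1}.$$

The point $x_{t_j}$ is not in the interior of $C_j$. Otherwise it would lie strictly between a point of $C_j$ and a point of $\Omega$, which contradicts convexity and $V(x_{t_j})>0$. There is thus a unit vector $\xi$ with $\xi^\top(y-x_{t_j})\le0$ for all $y\in C_j$.

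We pass to parallel bodies, as in the approximation theory of convex sets [20]. The ball of radius $D$ centered at $x_{t_j}+\delta\xi$ lies in $C_{j-1}\oplus D\mathcal B$. Its cap $\{y:\xi^\top(y-x_{t_j})>D\}$ has height $\delta$ and does not meet $C_j\oplus D\mathcal B$. The $M$ caps are therefore disjoint. They lie in a ball of radius $2D$ and miss its subset $C_M\oplus D\mathcal B$.

Let $\upsilon_k$ be the volume of the unit ball in $\mathbb R^k$. Up to its boundary, each cap contains a cone of height $\delta$ and base radius $\sqrt{D\delta}$. Thus
$$M\,\frac{\delta}{n_x}\,\upsilon_{n_x-1}(D\delta)^{(n_x-1)/2}<\upsilon_{n_x}(2D)^{n_x}.$$
Since $\upsilon_{n_x}\le2\upsilon_{n_x-1}$, we get $M<n_x2^{n_x+1}(D/\delta)^{(n_x+1)/2}$. ∎

**Remark 2.** If $\mathsf W\oplus\delta\mathcal B\subseteq\overline{\mathsf W}\oplus\underline{\mathsf W}$, every step is interior, and (19) is a settling time for all admissible disturbances. This can be arranged whenever $\varepsilon>0$, $\chi<1$ and $\mathbb Z$ contains the origin in its interior. Replace $\underline{\mathsf W}$ by $\underline{\mathsf W}\oplus\varepsilon'\mathbb Z$ and $\varepsilon$ by $\varepsilon-\varepsilon'$, for a small $\varepsilon'>0$. The controller does not change.

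**Theorem 4.** For each $n_x$ there is a $c'>0$ with the following property. For every $0<\delta\le1/(6\sqrt{n_x})$, there is an instance with $D=2\sqrt{n_x}$, $n_d=1$, $N_r=N_p=2$ and the unit-weight objective $J_1$, in which a trajectory stays outside $\Omega$ for at least $c'(D/\delta)^{(n_x+1)/2}$ time instants. All steps of this trajectory are $\delta$-interior.

**Proof.** Put $\sigma=\sqrt{n_x}\,\delta\le1/6$. Take a maximal set of unit vectors with pairwise distances of at least $4\sqrt\sigma$. The balls of that radius around them cover the sphere, so their number is at least a constant times $\sigma^{-(n_x-1)/2}$.

Scale this set by each of the radii $1,1-4\sigma,1-8\sigma,\dots$ that are at least $1/2$. Enumerate the resulting points as $y_0,\dots,y_M$, with the outer spheres first. Then $M+1\ge c'(D/\delta)^{(n_x+1)/2}$. With $\xi_i=y_i/|y_i|$, the separation of the directions and of the radii gives

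$$\xi_i^\top y_j\le|y_i|-4\sigma\qquad(j>i).\tag{20}$$

Consider $x^+=u+w$ with $K=K_{\rm inv}=0$ and $\varepsilon=0$. Let $\mathbb Z=\mathbb U=[-1,1]^{n_x}$, $\mathsf W=\underline{\mathsf W}=\mathsf S=\delta\mathbb Z$, $\mathbb X=(1+\delta)\mathbb Z$ and $\overline{\mathsf W}=\{0\}$. Take $\mathsf Z(\tau)=\{\tau\}$, $\mathcal R=\{0\}$, $\mathcal T_f=\{0\}$ and $h=0$, so that $\Omega=\mathsf S$. Define

$$g_i(z,v)=\Big(\xi_i^\top z-|y_i|+2\sigma+\tfrac\delta2|v-y_{i+1}|\Big)_+,\qquad\ell(z,v)=|z|+|v|+\sum_{i<M}m_ig_i(z,v).$$

Choose the coefficients backwards so that $m_j\delta/2>2+2\sum_{i>j}m_i$. On $\mathbb U$ we have $\frac\delta2|v-y_{i+1}|\le\sigma$. In particular, $\ell(0,0)=0$, and Assumptions 1–3 hold.

At $x=y_j$ with $j<M$, the controller minimizes $\ell(z,v)+\ell(v,0)$, and every feasible $z$ satisfies $|z-y_j|\le\sigma$. Fix such a $z$ and replace a feasible $v$ by $y_{j+1}$. The objective changes as follows:

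- By (20), $g_i(z,\cdot)$ vanishes on $\mathbb U$ for $i<j$, and $g_i(y_{j+1},0)=0$ for $i\le j$. These terms do not increase.
- The argument of the positive part in $g_j(z,\cdot)$ is positive. Thus $m_jg_j(z,v)$ decreases by $\frac12m_j\delta|v-y_{j+1}|$.
- The remaining terms increase by at most $(2+2\sum_{i>j}m_i)|v-y_{j+1}|$.

Hence the unique optimal input is $y_{j+1}$. With $w_t=0$, all steps are $\delta$-interior, and $x_t=y_t\notin\Omega$ for $0\le t\le M$. ∎

Finally, the dual-mode policy in Theorem 2 of [1] can be dropped if the two gains agree. The argument is the familiar one from [21].

**Corollary 2.** Suppose that Assumptions 1–3 hold and that either $\chi<1$, or $J$ is a weighted sum with $\chi=1$. Let $K_{\rm inv}=K$ and $\ell(z,v)\ge c|v-Kz|$, and let the products of the matrices $A_i+B_iK$ decay uniformly exponentially. Then $u=Kx$ on $\Omega$, and the minimal closed robust positively invariant set $\mathsf S_{\min}$ of (1) under $u=Kx$ is robustly exponentially stable under (4).

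**Proof.** We have $|u-Kx|=|\bar v-Kz_0|\le V(x)/c_1$. Thus $u=Kx$ on the closed invariant set $\Omega$, and $\mathsf S_{\min}\subseteq\Omega$.

Let $y_0\in\mathsf S_{\min}$ be nearest to $x_0$, and let $y_t\in\mathsf S_{\min}$ follow the linear feedback under the same uncertainties. The difference $x_t-y_t$ obeys a uniformly exponentially stable linear system with the input $u_t-Kx_t$. By Theorem 1 and (10), this input is bounded by $C\lambda^t|x_0|_\Omega\le C\lambda^t|x_0-y_0|$ with $\lambda<1$. Hence $|x_t-y_t|\le C'\bar\lambda^t|x_0-y_0|$ for some $\bar\lambda<1$. ∎

## 6 Case study

We evaluate the guarantees for the continuous stirred-tank reactor of [1]. It has $n_x=4$, $n_d=4$, $N_p=5$, $\underline{\mathsf W}=[-0.1,0.1]^4$ and state bounds $\pm(5,5,3,5)$. The entries of Table 1 follow from (13) and (14). No simulations are involved.

**Table 1.** The index $r(J)$ for the reactor example.

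| Objective | $N_r=0$ | $N_r=1$ | $N_r=2$ | $N_r=3$ |
|---|---|---|---|---|
| $J_1$, uniform probabilities | $1$ | $4$ | $4$ | $4$ |
| $J_1$, weights (6) | $1/4$ | $1$ | $1$ | $1$ |
| $J_2$, weights (6), upper bound for all $N_p$ | $1/2$ | $3/4$ | $\frac{1+\sqrt{33}}8\approx0.843$ | $\frac{3+\sqrt{17}}8\approx0.890$ |

### 6.1 The effect of the objective

The choice $N_r=1$ is recommended in [1]. With the weighted sum and $\varepsilon=0$, it lies exactly on the threshold. The scheme is exponentially stable, but by Theorem 2 no rate below one holds for all instances.

Squaring the node costs leaves the constraints and the feasible domain unchanged and gives $V(x_t)\le\mathrm e\,(3/4)^tV(x_0)$. After 20 steps, $V$ is at most 1% of its initial value, for every prediction horizon and every realization of the uncertainty.

### 6.2 The effect of the margins

Enlarging $\mathsf S$ by 10% gives $\varepsilon=0.002$. Provided that a terminal set exists for the tightened constraints, Corollary 1 then certifies uniform probabilities for $q\ge693$. For disturbances bounded by $0.05$ in each coordinate, (19) is about $6\times10^7$ with the weights (6).

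These two numbers are too large for tuning this reactor. They show that guarantees exist which do not depend on the horizons or on the stage cost.

## 7 Conclusion

For monotone norm objectives, the number $(1-\varepsilon)r(J)$ determines whether tube-enhanced multi-stage MPC stabilizes all admissible linear instances, except possibly when it equals one. This boundary case is settled for weighted sums and remains open for other norms. Under the conditions for stability, non-extreme disturbances force finite-time convergence, with a bound whose exponent is optimal.

The converse results concern the worst case over all instances. They use stage costs that are more general than (8), and the plants of Theorem 2 grow with the tree. A particular plant may therefore be stable above the threshold. Finding the threshold for a fixed state dimension is a natural next question.
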